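\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\renewcommand{\a}{\alpha}
\newcommand{\x}{\chi}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Library-independent discovery of the order of a fractional differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameterized SINDy (pSINDy) fits the order of a Caputo derivative together with a right-hand side drawn from a library. We ask whether a sufficiently rich library can compensate for a wrong order, and we answer this for scalar autonomous equations without any bound on the right-hand side. If no two observed trajectories overlap, every order reproduces the data to arbitrary accuracy. If two trajectories pass through a common state, their Caputo derivatives at that state agree only at the true order $\a_*$, and the sign of the difference tells whether a trial order is too small or too large. We prove this through an explicit inequality with a sharp universal constant. It yields quadratic growth of the reduced pSINDy objective uniformly over all libraries, and it allows the order to be found by bisection before a library is chosen. We then determine how far an unrestricted library can move the order. Two overlapping trajectories known to within $\eps$ determine it to within $O(\eps^{1-\a_*})$, and polynomial right-hand sides attain this rate for every such pair. Under independent measurement noise, a smoothed version of the bisection is asymptotically normal at the parametric rate, and thresholding at the resulting order recovers the true terms.
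\end{abstract}

\section{Introduction}\label{sec:intro}

The order of a fractional differential equation measures the memory of a system, while the right-hand side describes its response to the present state. When both are learned from the same observations, an error in one may be absorbed by the other. A learned order is therefore informative only to the extent that it does not depend on the class of right-hand sides that was searched.

The Sparse Identification of Nonlinear Dynamics (SINDy) framework \cite{brunton} takes this class to be the span of a finite library. Wendels and Kutz \cite{wk} study an extension, pSINDy, to operators with unknown parameters. Their first example is a scalar equation
\begin{align}\label{eq:fode}
    D^{\a_*}u = f(u), \qquad u(0) = \x,
\end{align}
with a Caputo derivative of unknown order $\a_* \in (0,1)$. Their algorithm, pSTLSQ, alternates thresholding with descent on a reduced objective $G_S(\a)$, the squared distance from $D^\a u$ to the span of the active library terms. They prove local convergence under a contraction condition, which holds for small gradient steps when $G_S$ has positive curvature at its minimizer. They also observe competing representations, in which a library term fits the data at a wrong order. Enlarging the library can only lower the reduced objective, which leads to the question of this work: \emph{what do the data say about the order if the library may be arbitrarily rich?}

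Several approaches to determining a fractional order are available. The formulas of \cite{hatano,krasnoschok,semenov} read it from the asymptotic behavior of a solution in time, and \cite{jinkian} establishes uniqueness for linear diffusion in an unknown medium. For equation \eqref{eq:fode}, such an argument gives uniqueness from one exactly known trajectory, since $u(t)-\x$ behaves like a multiple of $t^{\a_*}$ near zero. For prescribed linear equations, \cite{lihuang} proves Lipschitz stability, and \cite{zhangjia,tokmagambetov} recover the order from a single measurement. The analysis of \cite{ashurov} gives H\"older stability when a temporal source factor is also unknown within an admissible class. In equation discovery, \cite{koong} learns the order and a nonlinearity jointly with neural networks. Closest to our question is \cite[Section 3.5]{weakpareto}, which characterizes when a change of a spatial order is absorbed to first order by refitting a fixed support. We are not aware of a stability result for the order that allows an unrestricted nonlinearity.

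In this work, we show that the answer depends on whether two trajectories visit a common state. If $u_1$ and $u_2$ are increasing solutions of \eqref{eq:fode} with initial values $\x_1<\x_2$, and $u_1(t_1)=u_2(t_2)$ at positive times, then
\begin{align}\label{eq:main}
    \frac{D^\a u_1(t_1)-D^\a u_2(t_2)}{\a_*-\a} > \frac{\x_2-\x_1}{\a_*\,\Gamma(1-\a)\,t_1^{\a}}
    \qquad \text{for all } \a\in(0,1)\setminus\{\a_*\}.
\end{align}
This is Theorem \ref{thm:main}. Every library function takes the same value at the two observations, so no library can remove this discrepancy. Our second main result, Theorem \ref{thm:modulus}, concerns all equations whose solutions stay within $\eps$ of the data. Without overlap, their orders are arbitrary. For two overlapping trajectories, the largest deviation from $\a_*$ lies between two constant multiples of $\eps^{1-\a_*}$. Finally, Theorem \ref{thm:noise} turns \eqref{eq:main} into an estimator that requires neither a library nor an initial guess.

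The proof of \eqref{eq:main} builds on the monotonicity of solutions established in \cite{feng}. It is also known that distinct solutions never meet at equal times \cite{cong}. We need to know instead how often their time translates meet. Comparing translates is the idea behind the sliding method \cite{bn}, and passing from one sign change of a function to one zero of its transform is the classical variation-diminishing argument \cite{karlin}. We also use the extremum principle for Caputo derivatives \cite{luchko}. The estimator follows the smooth-and-match approach of \cite{gugushvili}, and it eliminates the unknown function in the spirit of partially linear regression \cite{robinson}.

The remainder is organized as follows. Section \ref{sec:prelim} fixes the setting. Section \ref{sec:methods} proves \eqref{eq:main} and derives its consequences for pSINDy. Section \ref{sec:examples} treats two examples, one of which shows that the constant is sharp. Section \ref{sec:sensitivity} studies bounded perturbations and random noise, with the two longer proofs placed in the appendices. Section \ref{sec:discussion} discusses the scope of the results.

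\textbf{Notation and conventions.} Solutions are extended by their initial values to $t<0$. We set $c_\a := \a/\Gamma(1-\a)$ and write $I^\a$ for the Riemann-Liouville integral. The letters $c$ and $C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Scalar fractional ODEs}

\textbf{Caputo derivative.} Integration by parts gives the two equivalent forms
\begin{align}\label{eq:caputo}
    D^\a u(t) = \frac{1}{\Gamma(1-\a)}\int_0^t \frac{u'(s)}{(t-s)^\a}\dd s
    = c_\a\int_0^\infty \frac{u(t)-u(t-s)}{s^{1+\a}}\dd s.
\end{align}
The second form commutes with translations, and we use it as the definition for functions on a half-line $(-\infty,t]$. For smooth $f$, equation \eqref{eq:fode} is equivalent to $u=\x+I^{\a_*}f(u)$. It has a unique solution, which continues as long as it stays bounded \cite[Proposition 2.7]{feng}. We need the following known properties, which hold for every order in $(0,1)$.

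\begin{lemma}\label{lem:reg}
Let $f\in\Cc^\infty(\RR)$ and $f(\x)>0$. Then the solution of \eqref{eq:fode} is $\Cc^\infty$ with $u'>0$ for $t>0$, and $t^{1-\a_*}u'(t)\to f(\x)/\Gamma(\a_*)$ as $t\to0^+$.
\end{lemma}

\begin{proof}
Smoothness is proved in \cite{bpv}. The limit and the inequality $u'\ge0$ are \cite[Lemma 3.1 and Theorem 3.4]{feng}. On a compact time interval, take $M>\max|f'(u)|$ and let $k(t):=t^{\a_*-1}E_{\a_*,\a_*}(-Mt^{\a_*})>0$, where $E_{a,b}$ is the Mittag-Leffler function. Equation (3.5) of \cite{feng} reads $u'=f(\x)k+k*((M+f'(u))u')$, so $u'>0$ everywhere.
\end{proof}

The case $f(\x)<0$ is symmetric, and $u$ is constant if $f(\x)=0$. Splitting the last integral in \eqref{eq:caputo} at a small value of $s$ shows that $D^\a u(t)$ is smooth in $(\a,t)$ for $t>0$. It also shows that the time derivative is obtained by replacing $u$ with $u'$ in that integral.

\textbf{Data.} The data are solutions $u_1,\dots,u_{n_\x}$ of \eqref{eq:fode} on $[0,T]$ with initial values $\x_1,\dots,\x_{n_\x}$. The following assumption is in force from now on.

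\begin{assumption}
The function $f$ belongs to $\Cc^\infty(\RR)$, the order $\a_*$ lies in the interior of $\Omega_\a=[\underline\a,\overline\a]\subset(0,1)$, and the initial values are distinct with $f(\x_j)\ne0$.
\end{assumption}

Two trajectories \emph{overlap} if their open ranges $u_j((0,T))$ intersect. By \eqref{eq:caputo}, $f(u_j)$ has the sign of $u_j'$, so overlapping trajectories move in the same direction. After relabeling and possibly replacing $u$ with $-u$, we may therefore take an overlapping pair to satisfy
\begin{align}\label{eq:pair}
    u_1,u_2 \text{ are increasing}, \qquad \x_1<\x_2<u_1(T).
\end{align}
We then write $\delta:=\x_2-\x_1$ and let $T_j$ be the inverse function of $u_j$ on its maximal interval of existence. A \emph{common state} is a value $x>\x_2$ at which $T_1$ and $T_2$ are both defined.

\subsection{Reduced objective}

Let $\theta^1,\dots,\theta^p$ be continuous library functions, let $S\subseteq\{1,\dots,p\}$, and fix $t_0\in(0,T)$. The continuous-time version of the reduced objective of \cite{wk} is
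\begin{align*}
    G_S(\a) := \min_{\xi}\sum_{j=1}^{n_\x}\int_{t_0}^T\Bigl|\sum_{i\in S}\xi^i\theta^i(u_j(t))-D^\a u_j(t)\Bigr|^2\dd t.
\end{align*}
We work in continuous time because, on a fixed grid with distinct sampled states, a large polynomial library interpolates any target. At a fixed order, sequentially thresholded least squares (STLSQ) fits the full library, deletes the coefficients of magnitude below a threshold $\lambda$, refits, and repeats until the support is unchanged.

\section{Methods}\label{sec:methods}

For a pair as in \eqref{eq:pair} and a common state $x$, define the discrepancy
\begin{align*}
    \Delta_x(\a) := D^\a u_1(T_1(x))-D^\a u_2(T_2(x)).
\end{align*}
This quantity is computed from the trajectories alone, and $\Delta_x(\a_*)=f(x)-f(x)=0$. We show that there is no other zero.

\subsection{Trajectories through a common state}

We first delay the second trajectory so that both reach $x$ at the same moment. The next lemma shows that their histories then cross exactly once.

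\begin{lemma}\label{lem:cross}
Let $x$ be a common state, and set $t_j:=T_j(x)$, $r:=T_1(\x_2)$, $\tau:=t_1-t_2$, and
\begin{align*}
    w(t):=u_1(t)-u_2(t-\tau), \qquad t\le t_1.
\end{align*}
Then $\tau>r$, $w<0$ on $(-\infty,r)$, $w>0$ on $(r,t_1)$, and $w'(t_1)<0$. In particular, $T_2(x)<T_1(x)$ and $T_2'(x)<T_1'(x)$.
\end{lemma}

\begin{proof}
For $t>\max\{0,\tau\}$ we have $D^{\a_*}w(t)=f(u_1(t))-f(u_2(t-\tau))$. Hence every zero $z>\max\{0,\tau\}$ of $w$ satisfies
\begin{align}\label{eq:balance}
    \int_{-\infty}^z w(s)(z-s)^{-1-\a_*}\dd s=0.
\end{align}

Suppose that $\tau\le r$. On $(-\infty,r)$ we have $u_1<\x_2$, and thus $w<0$. Moreover, $w<0$ immediately to the right of $r$. This follows by continuity if $\tau<r$, and from the infinite initial slope of $u_2$ if $\tau=r$. The first zero of $w$ in $(r,t_1]$ then contradicts \eqref{eq:balance}. Therefore $\tau>r$.

Since $w=u_1-\x_2$ on $(-\infty,\tau]$, the function $w$ is negative before $r$ and positive on $(r,z)$, where $z$ is its first zero in $(\tau,t_1]$. For a strictly increasing function $\varphi$, the difference $\varphi(s)-\varphi(r)$ has the sign of $w(s)$. Together with \eqref{eq:balance}, this gives
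\begin{align}\label{eq:tilt}
    \int_{-\infty}^z w(s)(z-s)^{-1-\a_*}\varphi(s)\dd s>0
\end{align}
whenever the integral converges.

We claim that $w'(z)<0$. Otherwise $w'(z)=0$, so that $w(s)=O((z-s)^2)$ and $(D^{\a_*}w)'(z)=f'(u_1(z))w'(z)=0$. Differentiating \eqref{eq:caputo} and integrating by parts yields
\begin{align*}
    0=-\int_{-\infty}^z w'(s)(z-s)^{-1-\a_*}\dd s=(1+\a_*)\int_{-\infty}^z w(s)(z-s)^{-2-\a_*}\dd s.
\end{align*}
This contradicts \eqref{eq:tilt} with $\varphi(s)=1/(z-s)$.

It remains to show that $z=t_1$. If $z<t_1$, then $w$ has a next zero $z'\in(z,t_1]$, and $w<0$ on $(z,z')$. Taking $\varphi(s)=-((z-s)/(z'-s))^{1+\a_*}$ in \eqref{eq:tilt} gives
\begin{align*}
    \int_{-\infty}^z w(s)(z'-s)^{-1-\a_*}\dd s<0.
\end{align*}
The integral over $(z,z')$ is also negative, which contradicts \eqref{eq:balance} at $z'$.
\end{proof}

In particular, $u_1<u_2$ at equal times, so every $x\in(\x_2,u_1(T)]$ is a common state that both trajectories reach by time $T$.

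\begin{theorem}\label{thm:main}
For every common state $x$ and every $\a\in(0,1)\setminus\{\a_*\}$,
\begin{align}\label{eq:ineq}
    \frac{\Delta_x(\a)}{\a_*-\a} > \frac{\delta}{\a_*\,\Gamma(1-\a)\,T_1(x)^{\a}}.
\end{align}
Thus $\Delta_x$ is positive on $(0,\a_*)$ and negative on $(\a_*,1)$, and $\Delta_x'(\a_*)<0$.
\end{theorem}

\begin{proof}
In the notation of Lemma \ref{lem:cross}, let $v(s):=-w(t_1-s)$ and $s_0:=t_1-r<t_1$. Then $v<0$ on $(0,s_0)$, $v>0$ on $(s_0,\infty)$, and $v=\delta$ on $[t_1,\infty)$. By \eqref{eq:caputo},
\begin{align*}
    \Delta_x(\a)=c_\a\int_0^\infty v(s)s^{-1-\a}\dd s,
\end{align*}
and this integral vanishes at $\a=\a_*$. The function $\varphi(s):=s^{\a_*-\a}/(\a_*-\a)$ is strictly increasing for either sign of $\a_*-\a$. Hence
\begin{align*}
    \frac{\Delta_x(\a)}{\a_*-\a}
    =c_\a\int_0^\infty v(s)\frac{\varphi(s)-\varphi(s_0)}{s^{1+\a_*}}\dd s
    >c_\a\delta\int_{t_1}^\infty\frac{\varphi(s)-\varphi(t_1)}{s^{1+\a_*}}\dd s,
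\end{align*}
because the first integrand is positive for $s\ne s_0$. After integration by parts, the last integral equals $\a_*^{-1}\int_{t_1}^\infty s^{-1-\a}\dd s=(\a_*\a)^{-1}t_1^{-\a}$. This proves \eqref{eq:ineq}, and letting $\a\to\a_*$ gives the statement about the derivative.
\end{proof}

\subsection{Growth of the reduced objective}

We next show that overlap within the fitting interval decides whether large libraries flatten the reduced objective.

\begin{proposition}\label{prop:growth}
\leavevmode
\begin{itemize}
\item[(a)] Suppose that \eqref{eq:pair} holds with $u_2(t_0)<u_1(T)$, and let $\Lambda:=T_2(u_1(T))-t_0>0$. Then, for every library, every support $S$, and every $\a\in(0,1)$,
\begin{align}\label{eq:growth}
    G_S(\a)\ge\frac{\Lambda}{2}\left(\frac{\delta}{\a_*\Gamma(1-\a)T^\a}\right)^2(\a-\a_*)^2.
\end{align}
\item[(b)] Suppose that the ranges $u_j((t_0,T))$ are pairwise disjoint. Then the reduced objective of the full library $\{1,u,\dots,u^{p-1}\}$ tends to zero uniformly on $\Omega_\a$ as $p\to\infty$.
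\end{itemize}
\end{proposition}

\begin{proof}
For (a), let $g$ be any combination of library functions, and set $B_j(x):=D^\a u_j(T_j(x))$. For $x\in J:=[u_2(t_0),u_1(T)]$, Lemma \ref{lem:cross} gives $t_0\le T_2(x)<T_1(x)\le T$ and $T_2'(x)<T_1'(x)$. The squared residual of $g$ is therefore at least
\begin{align*}
    \int_J\bigl[(g-B_1)^2T_1'+(g-B_2)^2T_2'\bigr]\dd x\ge\frac12\int_J\Delta_x(\a)^2\,T_2'(x)\dd x.
\end{align*}
Theorem \ref{thm:main} and $\int_JT_2'\dd x=\Lambda$ give \eqref{eq:growth}.

For (b), there is a bounded measurable function $g$ with $D^\a u_j=g(u_j)$ on $(t_0,T)$ for all $j$. The reduced objective is the squared distance from $g$ to the polynomials of degree less than $p$ in $L^2(\nu)$, where $\nu$ is the sum of the images of Lebesgue measure on $(t_0,T)$ under the $u_j$. Since $\nu$ is finite and compactly supported, this distance decreases to zero. The convergence is uniform in $\a$ by Dini's theorem.
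\end{proof}

If the terms indexed by $S$ represent $f$, then $G_S(\a_*)=0$, and \eqref{eq:growth} gives
\begin{align*}
    G_S''(\a_*)\ge\frac{\Lambda\delta^2}{\a_*^2\,\Gamma(1-\a_*)^2\,T^{2\a_*}}.
\end{align*}
In continuous time, the curvature condition used in \cite[Section 3.4]{wk} thus holds automatically, with one constant for all libraries.

\begin{remark}\label{rem:systems}
The proof of (b) also applies to systems and multivariate polynomial libraries whenever $(j,t)\mapsto u_j(t)$ is injective outside a null set. Theorem \ref{thm:main} applies to a system with a shared order if two overlapping trajectories lie on an invariant line, where the equation is scalar. The coordinate axes of the Lotka-Volterra system are examples of such lines.
\end{remark}

\subsection{Determining the order before the library}\label{sec:bisection}

\textbf{Algorithm.} Choose an interval $W=[t_0,T-t_0]$ and a smooth probability density $\psi$ with compact support in $(u_2(t_0),u_1(T-t_0))$. Under \eqref{eq:pair}, this is possible for small $t_0$. Averaging the discrepancy over common states gives
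\begin{align}\label{eq:Psi}
    \Psi(\a):=\int\psi(x)\Delta_x(\a)\dd x=\int_W\bigl[\psi(u_1)u_1'D^\a u_1-\psi(u_2)u_2'D^\a u_2\bigr]\dd t.
\end{align}
By Theorem \ref{thm:main},
\begin{align}\label{eq:Psi_sign}
    \Psi(\a)/(\a_*-\a)\ge c>0 \qquad\text{on } \Omega_\a\setminus\{\a_*\}.
\end{align}
Bisection on the sign of $\Psi$ therefore encloses $\a_*$ in an interval of length less than $2^{-k}$ after $k$ steps, for every $f$. One then chooses a library and runs STLSQ at the order found. Like the decoupled method of \cite[Section 6]{wk}, this procedure estimates the order first. Unlike that method, it does so without a library and without minimizing a possibly nonconvex function.

\section{Examples}\label{sec:examples}

\textbf{Fractional relaxation equation.} Let $f(u)=-u$ and $\x_1<\x_2<0$, and put $\rho:=\x_1/\x_2>1$. Then
\begin{align*}
    u_j(t)=\x_jE_{\a_*,1}(-t^{\a_*}), \qquad D^\a u_j(t)=|\x_j|\,t^{\a_*-\a}E_{\a_*,1+\a_*-\a}(-t^{\a_*}).
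\end{align*}
For $0<a<1$ and $b>a$, we have $zE_{a,b}(-z)\to1/\Gamma(b-a)$ as $z\to\infty$ \cite[Section 1.8]{kilbas}. As $x\to0^-$, it follows that $T_1(x)/T_2(x)\to\rho^{1/\a_*}$ and
\begin{align*}
    \frac{\Gamma(1-\a)T_1(x)^\a\Delta_x(\a)}{\delta}\longrightarrow\frac{\rho-\rho^{\a/\a_*}}{\rho-1}.
\end{align*}
The right-hand side tends to $(\a_*-\a)/\a_*$ as $\rho\to1$. Hence the constant in \eqref{eq:ineq} is sharp for every pair $(\a,\a_*)$, already for a linear equation.

\textbf{Fractional Riccati equation.} The benchmark of \cite[Section 4.2]{wk} has $f(u)=u^2-u$, $\a_*=\frac23$, $T=20$, and initial values $\frac15,\frac25,\frac35,\frac45$. On $[\frac15,\frac45]$ we have $f\le-\frac4{25}$. As long as a trajectory remains in this interval, the integral equation and $\Gamma(\frac53)<1$ give $u(t)\le\frac45-\frac4{25}t^{2/3}$. All four trajectories are therefore below $\frac15$ at $t=8$, and every pair overlaps. For the outermost pair, at each state that both visit during $(0,20]$,
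\begin{align*}
    |\Delta_x(\a)|\ge\frac{9}{10}\,\frac{|\a-\frac23|}{\Gamma(1-\a)\,20^\a}.
\end{align*}
In \cite[Section 5.3]{wk}, the tested initial orders $\a_0\ge0.7$ lead pSTLSQ to a wrong support near $\a=0.8$. For the underlying continuous trajectories, no library gives an exact fit at that order, and the sign of a single discrepancy shows that it is too large.

\section{Sensitivity analysis}\label{sec:sensitivity}

\subsection{Bounded perturbations}

Proposition \ref{prop:growth} concerns the residual of the equation. A model with a rapidly oscillating right-hand side may have a large residual and still produce trajectories close to the data. To cover such models, we call $\a\in\Omega_\a$ \emph{$\eps$-compatible} if there are $g\in\Cc^\infty(\RR)$ and solutions $v_j$ of $D^\a v=g(v)$ such that
\begin{align*}
    \max_{0\le t\le T}|v_j(t)-u_j(t)|\le\eps, \qquad j=1,\dots,n_\x.
\end{align*}
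No bound is imposed on $g$ or its derivatives. We define
\begin{align*}
    \omega(\eps):=\sup\{|\a-\a_*| : \a \text{ is $\eps$-compatible}\}.
\end{align*}

\begin{theorem}\label{thm:modulus}
\leavevmode
\begin{itemize}
\item[(a)] If no two trajectories overlap, then every $\a\in\Omega_\a$ is $\eps$-compatible for every $\eps>0$.
\item[(b)] If two trajectories overlap, then $\omega(\eps)\le C\eps^{1-\a_*}$ for all sufficiently small $\eps$.
\item[(c)] If the data consist of two overlapping trajectories, then $\omega(\eps)\ge c\eps^{1-\a_*}$ for all sufficiently small $\eps$. This remains true if $g$ is required to be a polynomial and $v_j(0)=\x_j$.
\end{itemize}
The constants depend only on $f$, $\a_*$, the initial values, $T$, and $\Omega_\a$.
\end{theorem}

\begin{proof}
For (a), let $q_j$ be a Bernstein polynomial of high degree for the strictly monotone function $s\mapsto u_j(s^{1/\a})$ on $[0,T^\a]$. It has the same endpoint values, and $q_j'$ has no zero on the closed interval. After contracting each $q_j$ slightly toward the midpoint of its range, the closed ranges are disjoint and $v_j(t):=q_j(t^\a)$ is within $\eps$ of $u_j$. Since $D^\a t^{k\a}$ is a multiple of $t^{(k-1)\a}$ for $k\ge1$, we have $D^\a v_j=\tilde q_j(t^\a)$ for a polynomial $\tilde q_j$. We take $g$ to be any smooth function equal to $\tilde q_j\circ q_j^{-1}$ on the range of $v_j$ for each $j$.

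For (b), assume \eqref{eq:pair} and fix $x_0\in(\x_2,u_1(T))$. Let $\a$ be $\eps$-compatible, and set $e_j:=v_j-u_j$. For small $\eps$ we have $v_j(T)>v_j(0)$ for $j=1,2$, so both $v_j$ are increasing by Lemma \ref{lem:reg}. Let $\{i,j\}=\{1,2\}$, and let $s_i$ minimize $e_i(t)-t$ over $t\le T_i(x_0)$. Then $|s_i-T_i(x_0)|\le2\eps$, and
\begin{align*}
    e_i(s_i)-e_i(s_i-s)\le\min\{s,2\eps\}, \qquad s>0.
\end{align*}
Since $v_i(s_i)=x_0+O(\eps)$ and $u_j'(T_j(x_0))>0$, there is $s_j=T_j(x_0)+O(\eps)$ with $v_j(s_j)=v_i(s_i)$. As $s_j$ stays away from zero, $u_j(s_j)-u_j(s_j-s)\le Cs$ for all $s>0$. Monotonicity of $v_j$ then gives
\begin{align*}
    e_j(s_j)-e_j(s_j-s)\ge-\min\{Cs,2\eps\}, \qquad s>0.
\end{align*}
Inserting these bounds into \eqref{eq:caputo} yields $D^\a e_i(s_i)\le C\eps^{1-\a}$ and $D^\a e_j(s_j)\ge-C\eps^{1-\a}$. The unknown function $g$ now cancels, because $D^\a v_i(s_i)=g(v_i(s_i))=D^\a v_j(s_j)$. Hence
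\begin{align*}
    D^\a u_j(s_j)-D^\a u_i(s_i)\le C\eps^{1-\a}.
\end{align*}
Replacing $s_i$ and $s_j$ with $T_i(x_0)$ and $T_j(x_0)$ changes the left-hand side by $O(\eps)$, uniformly on $\Omega_\a$. Using both choices of $(i,j)$, we obtain $|\Delta_{x_0}(\a)|\le C\eps^{1-\a}$, and Theorem \ref{thm:main} gives $|\a-\a_*|\le C\eps^{1-\a}$. In particular, $|\a-\a_*|\le C\eps^{1-\overline\a}$, so $\eps^{\a_*-\a}$ is bounded as $\eps\to0$. This proves (b).

Part (c) is proved in Appendix \ref{ap:lower}.
\end{proof}

The exponent has the following interpretation. Replacing a trajectory of speed $u'$ by a staircase with steps of height $\eps$ lowers its Caputo derivative, just before each jump, by an amount proportional to $\eps^{1-\a}(u')^\a$. By Lemma \ref{lem:cross}, the two trajectories pass each common state at different speeds. A staircase therefore affects them differently and can cancel a discrepancy of size $\eps^{1-\a}$.

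\subsection{Noise and smoothing}

Assume \eqref{eq:pair}, and suppose that $\x_1$ and $\x_2$ are known. We observe
\begin{align*}
    Y_j^k=u_j(t^k)+\sigma\varepsilon_j^k, \qquad t^k=k\Delta t, \quad \Delta t=T/n, \quad k=1,\dots,n,
\end{align*}
where the $\varepsilon_j^k$ are independent and identically distributed with mean zero and variance one. Let $K\in\Cc_c^\infty((-1,1))$ be even with $\int K=1$ and $\int s^2K(s)\dd s=0$. With $h:=n^{-1/7}$ and $K_h:=h^{-1}K(\cdot/h)$, define
\begin{align*}
    \hat u_j(t):=\x_j+\Delta t\sum_{k=1}^nK_h(t-t^k)(Y_j^k-\x_j), \qquad t\in\RR.
\end{align*}
Fix $W$ and $\psi$ as in Section \ref{sec:bisection}. Let $\hat\Psi$ be the last expression in \eqref{eq:Psi} with $\hat u_j$ in place of $u_j$, where $D^\a\hat u_j$ is given by the second form in \eqref{eq:caputo}. To state the limiting variance, set $m_j:=\mathbf 1_W\psi(u_j)u_j'$ and
\begin{align*}
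    \zeta_{j,\a}(t):=c_\a\int_0^\infty\frac{m_j(t)-m_j(t+s)}{s^{1+\a}}\dd s-\mathbf 1_W(t)\,\psi(u_j(t))\,(D^\a u_j)'(t).
\end{align*}

\begin{theorem}\label{thm:noise}
Fix $\sigma>0$. With probability tending to one as $n\to\infty$, we have $\hat\Psi(\underline\a)>0>\hat\Psi(\overline\a)$, so that bisection converges to a zero $\hat\a$ of $\hat\Psi$. This zero satisfies
\begin{align*}
    \sqrt n\,(\hat\a-\a_*)\longrightarrow\mathcal N\left(0,\ \frac{\sigma^2T}{\Psi'(\a_*)^2}\sum_{j=1}^2\int_0^T\zeta_{j,\a_*}^2\dd t\right)
\end{align*}
in distribution. Suppose in addition that $f=\sum_{i\in S_*}\xi_*^i\theta^i$ for a fixed library that is linearly independent on $u_1(W)\cup u_2(W)$, and that $0<\lambda<\min_{i\in S_*}|\xi_*^i|$. Then STLSQ in $L^2(W)^2$, with targets $D^{\hat\a}\hat u_j$ and columns $\theta^i(\hat u_j)$, returns $S_*$ with probability tending to one.
\end{theorem}

The proof is given in Appendix \ref{ap:noise}. The condition on $\lambda$ involves only the true coefficients, whereas the recovery conditions of \cite[Section 3.5]{wk} involve the fitted coefficients along the path of the parameter iterates.

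\section{Discussion}\label{sec:discussion}

For scalar autonomous Caputo equations, overlap of trajectories decides whether the order has a stable meaning independent of the library. Without overlap, any stability of a fitted order comes from restrictions placed on the right-hand side. With overlap, one common state determines the order, and an unrestricted library can shift it by at most $O(\eps^{1-\a_*})$ at tolerance $\eps$. This gives a simple rule for collecting data: restart the system, without memory, from a state through which an earlier run has passed.

The results have several limitations. The lower bound in Theorem \ref{thm:modulus} is proved for two trajectories, and we do not know whether further trajectories improve the exponent. Theorem \ref{thm:noise} holds for each fixed smooth $f$, with no claim of uniformity in $f$ or of efficiency, and we have not tested the estimator numerically. Estimate \eqref{eq:growth} excludes exact fits at wrong orders but not other local minima of $G_S$, which is why we use bisection. Systems are covered only as in Remark \ref{rem:systems}. It would be interesting to find a comparison principle of the same kind for the fractional Laplacians and spatial kernels considered in \cite{wk}.

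\appendix

\section{Construction of competing equations}\label{ap:lower}

Here we prove Theorem \ref{thm:modulus}(c). We first show that polynomial equations can produce approximate staircases. We then choose the steps so that the staircases of an equation of order larger than $\a_*$ follow both observed trajectories.

\subsection{Staircase solutions}

Fix $\a\in(0,1)$, nodes $z_0<\dots<z_M$, and levels $\gamma^1,\dots,\gamma^M>0$. For a starting index $P<M$, define jump times $0=s_P<s_{P+1}<\dots<s_M$ recursively by
\begin{align}\label{eq:jumps}
    H_i(s_i)=\gamma^i, \qquad H_i(t):=\frac{1}{\Gamma(1-\a)}\sum_{l=P}^{i-1}\frac{z_{l+1}-z_l}{(t-s_l)^\a}.
\end{align}
Each $s_i$ is uniquely determined, since $H_i$ decreases strictly from $\infty$ to $0$ on $(s_{i-1},\infty)$. The \emph{staircase starting at $z_P$} is the function $V$ equal to $z_P$ for $t\le0$ and to $z_i$ on $(s_{i-1},s_i]$. By \eqref{eq:caputo},
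\begin{align}\label{eq:super}
    D^\a V=H_i\ge\gamma^i \qquad\text{on } (s_{i-1},s_i].
\end{align}

\begin{lemma}\label{lem:stairs}
There is a polynomial $g$ such that, for every $P<M$, the solution of $D^\a v=g(v)$ with $v(0)=z_P$ exists on $[0,s_M]$ and satisfies $|v-V|\le2\max_i(z_{i+1}-z_i)$ there.
\end{lemma}

\begin{proof}
Choose a polynomial $q>0$ with $q(z_i)=\gamma^i$ for $i\ge1$, for instance a small constant plus the square of an interpolating polynomial. Set
\begin{align*}
    g_n(x):=q(x)+n\prod_{i=0}^M(x-z_i)^2,
\end{align*}
and let $v_n$ be the corresponding increasing solution starting at $z_P$. The difference $V-v_n$ is positive for small $t>0$, is left-continuous, and has only upward jumps. If it had a first zero $t\in(s_{i-1},s_i]$, then \eqref{eq:caputo} would give $D^\a V(t)<D^\a v_n(t)=g_n(z_i)=\gamma^i$, contrary to \eqref{eq:super}. Hence $v_n$ exists on $[0,s_M]$ and $v_n\le V$.

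By Helly's theorem, every subsequence has a further subsequence converging pointwise to a nondecreasing function $U\le V$. The identity
\begin{align}\label{eq:integrated}
    \int_s^tg_n(v_n)\dd t'=\bigl[I^{1-\a}(v_n-z_P)\bigr]_s^t
\end{align}
has a bounded right-hand side, so $U$ takes values among the nodes almost everywhere. Suppose that $U=V$ almost everywhere on $(0,s_i)$, which is trivial for $i=P$. If this equality fails on $(s_i,s_{i+1})$, then monotonicity forces $U=z_i$ on some interval $(s_i,t)$. Using $g_n\ge q$ and passing to the limit in \eqref{eq:integrated}, we obtain
\begin{align*}
    (t-s_i)q(z_i)\le\bigl[I^{1-\a}(U-z_P)\bigr]_{s_i}^t=\int_{s_i}^tH_i\dd t'<(t-s_i)q(z_i),
\end{align*}
where $H_P:=0$. This contradiction proves by induction that $U=V$ almost everywhere. By monotonicity, $v_n\to V$ at every point other than the jump times.

For $t\in(s_{i-1},s_i]$ with $i>P+1$, the value $v_n(t)$ is at most $z_i$ and at least the value of $v_n$ at the midpoint of the preceding interval, which tends to $z_{i-1}$. On the first interval, $z_P\le v_n\le z_{P+1}$. Thus $g=g_n$ has the required property for large $n$, simultaneously for the finitely many $P$.
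\end{proof}

\subsection{Choice of the steps}

\textbf{Setting.} Assume \eqref{eq:pair}, and translate the state so that $\x_2=0$. Since $f>0$ on $[\x_1,u_2(T)]$, we can fix $X>u_2(T)$ with $f>0$ on $[\x_1,X]$. By the integral equation, both solutions reach $X$ in finite time, so every $x\in(0,X]$ is a common state. Let
\begin{align*}
    \a:=\a_*+\eta, \qquad d:=(\kappa\eta)^{1/(1-\a)}, \qquad \mu(x):=x^{1/\a_*-1}, \qquad \ell(x):=d\,\mu(x)^\a.
\end{align*}
We will fix a large constant $\kappa\ge1$, then a large constant $N\ge1$, and finally take $\eta>0$ small. The constants $c$ and $C$ never depend on $\eta$, and they do not depend on $\kappa$ or $N$ until these have been fixed.

Lemma \ref{lem:reg} gives $u_j'(t)\asymp t^{\a_*-1}$. For $0<x\le X$, it follows that
\begin{align}\label{eq:times}
    \begin{aligned}
        T_2'(y)&\asymp\mu(y), & T_2(x)-T_2(y)&\asymp\mu(x)(x-y), && 0\le y<x,\\
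        T_1'(y)&\le C, & T_1(x)-T_1(y)&\asymp x-y, && \x_1\le y<x.
    \end{aligned}
\end{align}
A change of variables in \eqref{eq:caputo} gives
\begin{align*}
    B_j(x):=D^\a u_j(T_j(x))=\frac1{\Gamma(1-\a)}\int_{\x_j}^x\bigl(T_j(x)-T_j(y)\bigr)^{-\a}\dd y.
\end{align*}
For small $\eta$, we have
\begin{align}\label{eq:gap}
    c\eta\le B_2(x)-B_1(x)\le C\eta\,\mu(x)^{-\a^2}, \qquad 0<x\le X.
\end{align}
The lower bound is Theorem \ref{thm:main}. For the upper bound, differentiating the first form of \eqref{eq:caputo} in the order gives $|\partial_\beta D^\beta u_j(t)|\le Ct^{-\eta}(1+|\log t|)$ for $\beta\in[\a_*,\a]$. At $t=T_j(x)$, this is at most $C\mu(x)^{-\a^2}$ once $\eta\le(1-\a_*)\a_*^2/2$, because $\mu(x)\asymp T_2(x)^{1-\a_*}$ and $T_1(x)\asymp1$. Integrating in $\beta$ from $\Delta_x(\a_*)=0$ proves \eqref{eq:gap}.

\textbf{Nodes and levels.} Given nodes that include $\x_1$ and $0$, let $\lfloor y\rfloor$ and $\lceil y\rceil$ denote the nearest nodes below and above $y$. For a node $x>\x_j$, set
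\begin{align*}
    \gamma_j(x):=\frac1{\Gamma(1-\a)}\int_{\x_j}^x\bigl(T_j(x)-T_j(\lfloor y\rfloor)\bigr)^{-\a}\dd y.
\end{align*}
We assign the level $\gamma_1(x)$ to the node $x$. By \eqref{eq:jumps}, the staircase $V_1$ starting at $\x_1$ then leaves each node $x$ at time $T_1(x)$, so $V_1=\lceil u_1\rceil$. The staircase $V_2$ starting at $0$ leaves the node $x$ at a time $s(x)$, determined by $s(0)=0$ and
\begin{align}\label{eq:s}
    \frac1{\Gamma(1-\a)}\int_0^x\bigl(s(x)-s(\lfloor y\rfloor)\bigr)^{-\a}\dd y=\gamma_1(x).
\end{align}
We call $\vartheta(x):=s(x)-T_2(x)$ the \emph{lag}. It depends only on the nodes up to $x$, so it can be used to choose the next node.

Fix $h>0$ with $h\le\min\{d,\ell(d)\}$ and $\mu(d)^{-\a}h^{1-\a}\le\eta^2$. Divide $[\x_1,0]$ into steps of length at most $h$. From a node $z\ge0$, take a \emph{long step} of length $\ell(z)$ if $z\ge d$ and $\vartheta(z)\ge0$, and otherwise take a \emph{short step} of length $h$. Stop before exceeding $X$. This produces finitely many nodes, and every step has length at most $Cd$.

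For a node $x\ge d$, Fubini's theorem gives
\begin{align}\label{eq:R}
    R_j(x):=B_j(x)-\gamma_j(x)=c_\a\int_{\x_j}^x(\lceil y\rceil-y)\,k_j(x,y)\dd y\ge0,
\end{align}
where $k_j(x,y):=T_j'(y)(T_j(x)-T_j(y))^{-1-\a}$. Here $\lceil y\rceil-y\le\min\{\ell(x),x-y\}$, since $\ell$ is increasing. By \eqref{eq:times},
\begin{align}\label{eq:k}
    k_1\le\frac{C}{(x-y)^{1+\a}}, \qquad k_2\asymp\frac{\mu(y)}{\mu(x)^{1+\a}(x-y)^{1+\a}}, \qquad R_1(x)\le C\ell(x)^{1-\a}.
\end{align}
The next lemma shows that the two kinds of steps have opposite effects.

\begin{lemma}\label{lem:steps}
The constants $\kappa$ and $N$ can be chosen so that the following holds for all small $\eta$ and all nodes $x\ge d$.
\begin{itemize}
\item[(a)] If $x$ is reached by a long step, then $\gamma_1(x)>\gamma_2(x)$.
\item[(b)] If no long step meets $(x-Nd,x)$, then $\gamma_1(x)<\gamma_2(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
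We use the identity $\gamma_1-\gamma_2=(R_2-R_1)-(B_2-B_1)$.

For (a), let the last step start at $z\ge d$. Then $x\le Cz$, so $\mu\asymp\mu(x)$ on $[z,x]$ and $x-z\asymp\ell(x)$. The contribution of this step to \eqref{eq:R} shows that $R_2(x)\ge c\mu(x)^{-\a}\ell(x)^{1-\a}$. Since $\mu(x)\to0$ as $x\to0$, there is a constant $x_0\in(0,X)$ such that $R_1(x)\le R_2(x)/2$ if $x\le x_0$.

For $x\in[x_0,X]$, we have $(x-y)^{1+\a}k_j(x,y)\to T_j'(x)^{-\a}$ as $y\to x^-$, uniformly in $x$ and $\a\in\Omega_\a$. Lemma \ref{lem:cross} gives $T_2'<T_1'$ on this compact interval. Hence there is a constant $\rho\in(0,x_0)$ such that $k_2-k_1\ge c(x-y)^{-1-\a}$ for $0<x-y<\rho$. For the remaining $y$, we have $k_1\le C$. Thus $R_2(x)-R_1(x)\ge c\ell(x)^{1-\a}-C\ell(x)$, and the last term is negligible for small $\eta$. In both ranges of $x$, we conclude that
\begin{align*}
    R_2(x)-R_1(x)\ge c\mu(x)^{-\a}\ell(x)^{1-\a}=c\kappa\eta\,\mu(x)^{-\a^2}.
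\end{align*}
By \eqref{eq:gap}, this exceeds $B_2(x)-B_1(x)$ for a sufficiently large $\kappa$, which we now fix.

For (b), we have $\lceil y\rceil-y\le\min\{h,x-y\}$ whenever $y>x-Nd$. Equations \eqref{eq:R} and \eqref{eq:k} give
\begin{align*}
    R_2(x)\le C\mu(x)^{-\a}\bigl(h^{1-\a}+\ell(x)(Nd)^{-\a}\bigr)\le C\eta^2+C\kappa N^{-\a}\eta.
\end{align*}
For large $N$ and small $\eta$, this is less than the lower bound in \eqref{eq:gap}. Since $R_1\ge0$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:lag}
For all small $\eta$, every node $x\ge0$ satisfies $|\vartheta(x)|\le Cd\,\mu(x+d)$.
\end{lemma}

\begin{proof}
Call a node $x>0$ a \emph{running maximum} if $\vartheta(x)\ge\vartheta(z)$ for all nodes $z\in[0,x]$, and define a \emph{running minimum} analogously. At a running maximum, $s(x)-s(z)\ge T_2(x)-T_2(z)$ for all these $z$, so \eqref{eq:s} gives $\gamma_1(x)\le\gamma_2(x)$. At a running minimum, we likewise have $\gamma_1(x)\ge\gamma_2(x)$. Since $\vartheta(0)=0$ and $\mu$ is increasing, it suffices to bound $\vartheta$ from below at running minima and from above at running maxima.

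Let $x$ be a running minimum. By Lemma \ref{lem:steps}(b), either $x<d$ or a long step meets $(x-Nd,x)$. Let $z$ be $0$ in the first case and the start of that step in the second. Then $0<x-z\le Cd$ and $\vartheta(z)\ge0$. Since $s$ is increasing,
\begin{align*}
    \vartheta(x)\ge s(z)-T_2(x)\ge T_2(z)-T_2(x)\ge-Cd\,\mu(x).
\end{align*}

For the upper bound, we first treat nodes near zero. All levels at positive nodes are at least $|\x_1|T_1(X)^{-\a}/\Gamma(1-\a)\ge c$. Integrating \eqref{eq:super} for $V_2$ over $(0,s(x))$ therefore gives $cs(x)\le Cx\,s(x)^{1-\a}$, that is, $s(x)\le Cx^{1/\a}$. Moreover, $\eta\log d\to0$, so $d^{1/\a}\le2d^{1/\a_*}=2d\mu(d)$ for small $\eta$. The required upper bound thus holds whenever $x$ is at most a fixed multiple of $d$.

Now let $x>2d$ be a running maximum with $\vartheta(x)>0$. By Lemma \ref{lem:steps}(a), the last step is short. It starts at a node $z\ge d$, so $\vartheta(z)<0$ and $s(x)-s(z)\ge\vartheta(x)$. Together with the running maximum property, this gives
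\begin{align*}
    s(x)-s(\lfloor y\rfloor)\ge\max\{\vartheta(x),\,T_2(x)-T_2(y)\}, \qquad 0<y<x.
\end{align*}
Let $L:=\min\{x,c_0\vartheta(x)/\mu(x)\}$. By \eqref{eq:times}, the constant $c_0>0$ can be chosen so that $T_2(x)-T_2(y)\le\vartheta(x)/2$ for $0<x-y<L$. On this interval, the integrand in \eqref{eq:s} is at most $2^{-\a}$ times the integrand defining $B_2(x)$, and elsewhere it does not exceed that integrand. Hence, by \eqref{eq:times}, \eqref{eq:gap}, and \eqref{eq:k},
\begin{align*}
    c\mu(x)^{-\a}L^{1-\a}\le B_2(x)-\gamma_1(x)=B_2(x)-B_1(x)+R_1(x)\le C\mu(x)^{-\a}d^{1-\a},
\end{align*}
where we used that $\mu$ is bounded and $\eta\le d^{1-\a}$. Thus $L\le Cd$. This means that either $\vartheta(x)\le Cd\mu(x)$ or $x\le Cd$, and the latter case was treated above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:modulus}(c)]
By Lemma \ref{lem:lag} and \eqref{eq:times}, there is a constant $C'$ such that every node $x\in[0,X-C'd]$ satisfies
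\begin{align*}
    T_2(\max\{x-C'd,0\})\le s(x)\le T_2(x+C'd),
\end{align*}
and hence $|u_2(s(x))-x|\le C'd$. For small $\eta$, one of these nodes exceeds $u_2(T)+C'd$, so both staircases are defined beyond time $T$. Since all steps have length at most $Cd$ and $u_2$ is increasing, we obtain $|V_2-u_2|\le Cd$ on $[0,T]$. The same bound holds for $|V_1-u_1|$, because $V_1=\lceil u_1\rceil$.

Lemma \ref{lem:stairs} now provides one polynomial $g$ for which the solutions of $D^\a v=g(v)$ starting at $\x_1$ and $\x_2$ stay within $Cd$ of $u_1$ and $u_2$. Since $\kappa\eta<1$ and $\a>\a_*$, we have $d\le(\kappa\eta)^{1/(1-\a_*)}$. Taking $\eta=c\eps^{1-\a_*}$ with a sufficiently small constant $c$ shows that $\a_*+\eta$ is $\eps$-compatible.
\end{proof}

\section{Properties of the smoothed estimator}\label{ap:noise}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
We first consider one trajectory and omit the index $j$. Let $U:=u-\x$. For $h<t_0$, we decompose the error on $(-\infty,T-t_0]$ as
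\begin{align*}
    e:=\hat u-u=(K_h*U-U)+Q+Z, \qquad Z(t):=\sigma\Delta t\sum_{k=1}^nK_h(t-t^k)\varepsilon^k,
\end{align*}
where $Q$ is the quadrature error. The operator $D^\a$ commutes with convolution, and $u$ and $D^\a u$ are smooth near $W$. The first term, its derivative, and its image under $D^\a$ are therefore $O(h^4)=O(n^{-4/7})$ on $W$. The error of a Riemann sum is at most $\Delta t$ times the total variation of the integrand, so $Q$, $Q'$, and $D^\a Q$ are $O(\Delta t/h^2)=O(n^{-5/7})$. Finally, $\mathbb E\|Z\|_{H^1(\RR)}^2\le C\Delta t/h^3=O(n^{-4/7})$, and \eqref{eq:caputo} gives $\|D^\a Z\|_{L^2}\le C\|Z\|_{H^1}$. These bounds are uniform on $\Omega_\a$, so
\begin{align}\label{eq:e}
    \|e\|_{H^1(W)}+\sup_{\a\in\Omega_\a}\|D^\a e\|_{L^2(W)}=O_P(n^{-2/7}).
\end{align}

By Taylor's formula, $\psi(\hat u)\hat u'=m+(\psi(u)e)'+O(|e|^2+|e||e'|)$ on $W$. Using \eqref{eq:e} and the embedding $H^1(W)\subset L^\infty(W)$, we obtain
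\begin{align*}
    \int_W\bigl[\psi(\hat u)\hat u'D^\a\hat u-mD^\a u\bigr]\dd t
    =\int_W\bigl[(\psi(u)e)'D^\a u+mD^\a e\bigr]\dd t+O_P(n^{-4/7}).
\end{align*}
The two deterministic parts of $e$ contribute $O(n^{-4/7})$ to the integral on the right. Since $\psi(u)$ vanishes near the endpoints of $W$, integration by parts and transposition of \eqref{eq:caputo} show that $Z$ contributes
\begin{align*}
    \int_\RR\zeta_\a Z\dd t=\sigma\Delta t\sum_{k=1}^n(K_h*\zeta_\a)(t^k)\,\varepsilon^k.
\end{align*}
Let $L_n(\a)$ be the difference of these sums for $j=1$ and $j=2$. We have shown that $\hat\Psi=\Psi+L_n+O_P(n^{-4/7})$ uniformly on $\Omega_\a$.

The functions $\zeta_{j,\a}$ and $\partial_\a\zeta_{j,\a}$ are bounded and continuous on $\Omega_\a\times\RR$. Hence $\mathbb E\|L_n\|_{H^1(\Omega_\a)}^2\le C/n$, which implies
\begin{align*}
    \sup_{\a\in\Omega_\a}|L_n(\a)|+\sup_{\a\in\Omega_\a\setminus\{\a_*\}}\frac{|L_n(\a)-L_n(\a_*)|}{|\a-\a_*|^{1/2}}=O_P(n^{-1/2}).
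\end{align*}
Together with \eqref{eq:Psi_sign}, this gives the signs of $\hat\Psi$ at the endpoints. It also shows that all zeros of the continuous function $\hat\Psi$ in $\Omega_\a$ lie within $O_P(n^{-1/2})$ of $\a_*$. Expanding at $\a_*$ then yields
\begin{align*}
    0=\Psi'(\a_*)(\hat\a-\a_*)+L_n(\a_*)+o_P(n^{-1/2}),
\end{align*}
where $\Psi'(\a_*)<0$ by \eqref{eq:Psi_sign}. The variable $\sqrt nL_n(\a_*)$ is a sum of the $\varepsilon_j^k$ with weights $O(n^{-1/2})$, and its variance tends to $\sigma^2T\sum_j\int_0^T\zeta_{j,\a_*}^2\dd t$. The Lindeberg central limit theorem gives the stated limit.

For the last assertion, \eqref{eq:e} and the consistency of $\hat\a$ show that $\theta^i(\hat u_j)\to\theta^i(u_j)$ and $D^{\hat\a}\hat u_j\to f(u_j)$ in $L^2(W)$ in probability. The limiting Gram matrix is invertible. The least-squares coefficients on the full library and on $S_*$ therefore both converge to the true coefficients. With probability tending to one, the first thresholding step selects $S_*$ and the second leaves it unchanged.
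\end{proof}

\end{document}
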